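# Nearly Tight Bounds on the Amortized Time for Mining Frequent Closed Attribute Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arimura and Uno showed that the frequent closed attribute trees of a database of size $n$ can be listed in $O(bm^2n)$ amortized time per tree, where $b$ is the maximum branching and $m$ is the size of the tree. We determine how far this time can be lowered as a function of $n$. Assuming the moderate-dimension $k$-Orthogonal Vectors hypothesis for every $k$, time $n^{1-\varepsilon}$ per tree is impossible, even after polynomial preprocessing and even when all frequent trees have constant size. We match this bound by a deterministic algorithm that takes $O(n\log^2 n)$ amortized time per tree, for arbitrary height, branching and alphabet. Its memory grows with the number of trees. Under the same hypothesis, we show that this speed is lost when the database may share subtrees and matchings need not be one-to-one. There, time $n^{2-\varepsilon}$ per tree is impossible, even for trees of size at most $n$.

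**Keywords:** closed pattern mining, attribute tree, amortized time, conditional lower bound, orthogonal vectors, light expansion.

## 1 Introduction

*Frequent closed attribute tree mining* [2] takes a collection of labeled trees in which siblings have distinct labels. It asks for every tree pattern that occurs at least $\sigma$ times and cannot be enlarged without losing an occurrence. The number $N$ of answers can be exponential in the database size $n$, so algorithms are compared by their time per answer.

The algorithm CLOATT of Arimura and Uno [2] has a bound of $O(bm^2n)$ per tree, in which $b$ and $m$ can both be of order $n$. Closed itemsets, the flat case of the problem, can be listed in about linear time each if the sets already found are stored. That argument does not carry over to trees. Occurrences of a tree overlap, and a database of size $n$ can have $\Theta(n^2)$ incidences between nodes and addresses.

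In this paper, we show that the cost per tree is nevertheless essentially linear. Our lower bounds use the hypothesis $\mathrm{OV}_k$ stated in Section 2.2.

- Under $\mathrm{OV}_k$, total time $O(n^{k-\varepsilon}+Nn^{1-\varepsilon})$ is impossible, even if every frequent tree has at most $k+1$ nodes (Theorem 1).
- Under $\mathrm{OV}_{2k}$, total time $O(n^{2k-\varepsilon}+Nn^{2-\varepsilon})$ is impossible for databases with shared subtrees, with the matching relation of description logic (Theorem 2).
- For the original problem, total time $O((N+1)n\log^2 n)$ is attainable, using $O((N+1)n\log n)$ words of memory (Theorem 3).

Writing the trees down can itself take $\Omega(n)$ time each, so Theorem 3 is unconditionally optimal in the worst case up to a factor $O(\log^2 n)$. Theorem 1 says that the linear cost remains when writing is cheap. The lower bounds allow unlimited memory. Our algorithm does not keep the $O(n)$ memory bound of CLOATT.

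The lower bounds come from a family of colored curves, with which a frequency threshold forces $k$ items to have $k$ different colors. The algorithm rests on a new operation, the *light expansion*. All light expansions of one occurrence set have total size $O(n\log n)$. Together with a step that moves occurrences to their parents, they reach every frequent closed tree.

**Related Works:** Later work extended polynomial-delay closed pattern mining to broad classes of set systems [3,5]. We know of no published near-linear bound per closed attribute tree. For trees with repeated sibling labels, with support counted by documents, hardness results are given in [11,12]. They concern the existence of output-polynomial algorithms, and do not apply to the problem studied here.

For $k=2$, our curves are the Reed–Solomon construction of Karthik and Manurangsi [10], who also introduced the way we combine it with a colored problem. Bukh, Karthik and Narayanan [6] treated all $k$ using random varieties. Their lower bound is in terms of the number of sets, over a universe of about the same size. We need a bound in terms of the *total* size of the sets, and obtain it by extending the construction of [10] to all $k$.

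Our algorithm borrows the dictionary of closed sets [15], heavy children [16], the ordering of tree nodes by reversed paths [8,13], and path copying [7]. DRYADE [17] also builds closed trees from smaller closed trees, by a different operation.

**Organization of This Paper:** Section 2 fixes the definitions and the hypothesis. Section 3 proves the two lower bounds. Section 4 gives the matching algorithm, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Attribute Trees and Closed Trees

An *attribute tree* is a rooted, node-labeled tree in which siblings have distinct labels. Its *addresses* are the label words of the paths that start at its root. They determine the tree. We write $S\preceq T$ if every address of $S$ is an address of $T$. The *$c$-branch* of $T$ is the subtree rooted at the child of the root labeled $c$. It is empty if there is no such child.

A *database* $\mathcal D$ is a forest of attribute trees with $n\ge2$ nodes. A *pair* $(x,y)$ consists of a node $y$ and an ancestor $x$ of $y$, possibly $y$ itself. Its *word* lists the labels from $x$ to $y$ inclusive. For a nonempty word $w$, let $Occ(w)$ and $End(w)$ be the sets of first and second components of the pairs with word $w$. Since siblings have distinct labels, these pairs form a bijection between $Occ(w)$ and $End(w)$.

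The *occurrence set* $Occ(T)$ of a nonempty tree $T$ is the intersection of $Occ(w)$ over its addresses $w$. The tree is *frequent* if $|Occ(T)|\ge\sigma$. It is *closed* if no tree with a strictly larger address set has the same occurrence set. We disregard the empty pattern, which adds at most one answer.

> CLOSED ATTRIBUTE TREE MINING
> Given $\mathcal D$ and $\sigma\ge1$, list each of the $N$ frequent closed trees once.

An *extent* is a nonempty set of the form $Occ(T)$. For a nonempty set $X$ of nodes with a common label, $Lgg(X)$ is the tree whose addresses are the words $w$ with $X\subseteq Occ(w)$. The map $X\mapsto Lgg(X)$ reverses inclusion. It is a bijection from the *frequent extents*, those of size at least $\sigma$, to the frequent closed trees [2, Theorems 2 and 3].

*Example 1.* A path with $n$ distinct labels has $n$ closed trees for $\sigma=1$, with $n(n+1)/2$ nodes in total. Thus explicit output needs $\Omega(n)$ time per tree.

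We use the unit-cost RAM, in which a word holds a label, an $O(\log n)$-bit integer or a pointer.

### 2.2 Orthogonal Vectors

Vectors in $\{0,1\}^d$ are *orthogonal* if in every coordinate at least one of them is $0$. The problem $k$-OV takes $k$ lists of $M$ vectors, and asks whether one can choose orthogonal vectors, one from each list.

**Hypothesis $\mathrm{OV}_k$.** *For no $\varepsilon>0$ does a bounded-error randomized algorithm solve $k$-OV in time $M^{k-\varepsilon}\,\mathrm{poly}(d)$.*

For $k=2$ this is the moderate-dimension OV conjecture [1,9]. Such hypotheses were traditionally derived from the Strong Exponential Time Hypothesis. Recent preprints report that the Exponential Time Hypothesis is false [14,19], and we assume neither of these two. A refutation of $\mathrm{OV}_k$ would decide CNF formulas with $v$ variables and $d$ clauses *of unrestricted width* in time $2^{(1-\varepsilon/k)v}\,\mathrm{poly}(v,d)$, by the reduction of Williams [18]. We know of no such algorithm.

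## 3 Lower Bounds for the Time per Tree

In this section, we encode $k$-OV in a database that has only $O(M^{k-1})$ frequent trees when the answer is no. The main task is to keep $k$ vectors from being frequent together when two of them come from the same list.

### 3.1 Colored Curves

Fix constants $k,t\ge2$, and let $q>kt$ be a prime. Hidden constants in this section depend on $k$ and $t$. Let $G$ be the additive group of polynomials of degree less than $t$ over $\mathbb F_q$. For a *color* $i\in\{1,\dots,k\}$ and $g\in G$, define the *curve*
$$C(i,g)=\{(x,\ ix^t+g(x)) : x\in\mathbb F_q\}.$$
Put $\tau=kq-\binom k2t$.

**Lemma 1.** *Any $k$ distinct curves cover at least $\tau$ points, and more than $\tau$ if two of them have the same color. Any $k+1$ distinct curves cover more than $\tau$ points.*

*Proof:* Two distinct curves meet in at most $t$ points, and in at most $t-1$ if their colors agree. The size of a union is at least the sum of the sizes minus the sum of the pairwise intersections. This gives the first claim. For $k+1$ curves it gives the bound $\tau+q-kt>\tau$. □

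**Lemma 2.** *If $g_1,\dots,g_k\in G$ are independent and uniform, then $C(1,g_1),\dots,C(k,g_k)$ cover exactly $\tau$ points with probability at least $(t!)^{-\binom k2}-O(1/q)$.*

*Proof:* Let $S$ be the set of $h\in G$ such that $x^t+h(x)$ has $t$ distinct roots in $\mathbb F_q$. Its density is $p=\binom qt/q^t=1/t!-O(1/q)$. The curves of colors $i<j$ meet in $t$ points iff $(g_j-g_i)/(j-i)\in S$.

We first bound the Fourier coefficients of $S$. A nontrivial character of $G$ has the form $\psi\circ L$, where $\psi$ is a nontrivial additive character of $\mathbb F_q$ and $L$ is a nonzero linear form. Put
$$P(z_1,\dots,z_t)=L\Big(\prod_{s=1}^t(x-z_s)-x^t\Big).$$
Only $O(q^{t-1})$ tuples $z$ have a repeated entry, so
$$\sum_{h\in S}\psi(L(h))=\frac1{t!}\sum_{z\in\mathbb F_q^t}\psi(P(z))+O(q^{t-1}).$$
The polynomial $P$ is a nonzero linear combination of the elementary symmetric polynomials of degrees $1,\dots,t$. Hence $P=z_1P_1+P_0$, where $P_0$ and $P_1$ do not involve $z_1$, and $P_1\neq0$ has degree less than $t$. The sum over $z_1$ vanishes unless $P_1=0$. By the Schwartz–Zippel bound, this happens for $O(q^{t-2})$ values of $(z_2,\dots,z_t)$. Thus every normalized Fourier coefficient of $1_S-p$ is $O(1/q)$.

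By Parseval's identity and the Cauchy–Schwarz inequality, all functions $u,v:G\to[0,1]$ satisfy
$$\Big|\,\mathbb E\Big[\Big(1_S\Big(\frac{g_j-g_i}{j-i}\Big)-p\Big)u(g_i)v(g_j)\Big]\Big|=O(1/q).$$
As in the usual counting lemma for quasirandom graphs, take the product of the $\binom k2$ indicators and replace them by $p$ one at a time. When we replace the indicator of $\{i,j\}$ and fix the other polynomials, the remaining factors have the form $u(g_i)v(g_j)$. So with probability $p^{\binom k2}\pm O(1/q)$, every two curves meet in $t$ points.

Three given curves share a point with probability at most $q\cdot q^{-2}$. If every two meet in $t$ points and no three share a point, the union has exactly $\tau$ points. □

### 3.2 Databases of Trees

Suppose we have a set of *items*, each with a vector in $\{0,1\}^d$ and with its own curve. The color of an item is that of its curve. We define sets of items, called *records*.

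- For each point of $\mathbb F_q^2$, there are $kd+1$ copies of a *point record*. It contains the items whose curves avoid the point.
- For each coordinate $c$ and color $j$, there is one *test record*. It contains an item of color $i$ with vector $v$ iff either $i<j$ and $v_c=1$, or $i=j$ and $v_c=0$, or $i>j$.

Call an itemset *frequent* if it is contained in at least $\sigma_0=(kd+1)(q^2-\tau)+d$ records.

**Lemma 3.** *A frequent itemset has at most $k$ items. A set of $k$ items is frequent iff its colors are distinct, its curves cover exactly $\tau$ points, and its vectors are orthogonal.*

*Proof:* An itemset whose curves cover more than $\tau$ points lies in at most $(kd+1)(q^2-\tau-1)+kd<\sigma_0$ records. By Lemma 1, it remains to consider $k$ items of distinct colors that cover exactly $\tau$ points. They are frequent iff they lie in at least $d$ test records. They lie in the test record $(c,j)$ iff $j$ is the first color whose vector is $0$ at $c$. So each coordinate contributes one record if some vector is $0$ there, and none otherwise. □

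**Theorem 1.** *Let $k\ge2$ and $0<\varepsilon<1$, and assume $\mathrm{OV}_k$. No bounded-error randomized algorithm lists the frequent closed attribute trees in time $O(n^{k-\varepsilon}+Nn^{1-\varepsilon})$. This holds even if the data trees are stars, every frequent tree has at most $k+1$ nodes, and $N$ is replaced by the number of all frequent trees.*

*Proof:* Suppose there is such an algorithm, and take a $k$-OV instance with $M$ large. Fix $t\ge4k/\varepsilon$, and choose a prime $q=\Theta(M^{1/t})$ with $q^t\ge M$. Choose an injection $\pi:\{1,\dots,M\}\to G$ and independent uniform $r_1,\dots,r_k\in G$. The $\alpha$-th vector of list $i$ becomes an item with curve $C(i,\pi(\alpha)+r_i)$.

Write each record as a star with root label $\mathtt{rec}$ and one leaf for each of its items, and set $\sigma=\sigma_0$. The size of the database and the time to build it are $O(Mq^2d)=O(M^{1+2/t}d)$.

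Call the database *positive* if some set of $k$ items is frequent. By Lemma 3, a no-instance never gives a positive database. In a yes-instance, the polynomials of a fixed solution are independent and uniform. By Lemmas 2 and 3, the database is then positive with probability bounded below by a positive constant.

If the database is not positive, every frequent tree is a single node or a star with fewer than $k$ leaves. There are $O(M^{k-1})$ such trees. If it is positive, some star with $k$ leaves is frequent. This star is closed, since no larger tree is frequent.

Run the algorithm for the time it is allowed when there are $O(M^{k-1})$ frequent trees. Declare the database positive if the algorithm outputs a star with $k$ leaves or has not halted. This test has bounded error. Amplifying it by majority vote, and applying it to a constant number of independent databases, solves $k$-OV in time
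$$\big(M^{(1+2/t)(k-\varepsilon)}+M^{k-1+(1+2/t)(1-\varepsilon)}\big)\,\mathrm{poly}(d)\le M^{k-\varepsilon/2}\,\mathrm{poly}(d).$$
This contradicts $\mathrm{OV}_k$. □

In particular, suppose that $\mathrm{OV}_k$ holds for all $k$, and let $m$ be the largest size of a frequent tree. Then time $\mathrm{poly}(n)+f(m)Nn^{1-\varepsilon}$ is impossible for every function $f$.

### 3.3 Databases with Shared Subtrees

As observed in [2, Section 2.4], attribute trees are concepts of a description logic with functional roles. Models of this logic need not be forests.

An *attribute DAG* is a node-labeled directed acyclic graph in which the children of each node have distinct labels. Its size $n$ counts nodes and edges. A tree occurs at a node $x$ if each of its addresses is spelled by a path from $x$. Thus the matching need not be one-to-one. Frequent and closed trees are defined from these sets of nodes as before.

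**Theorem 2.** *Let $k\ge2$ and $0<\varepsilon<1$, and assume $\mathrm{OV}_{2k}$. No bounded-error randomized algorithm lists the frequent closed trees of an attribute DAG in time $O(n^{2k-\varepsilon}+Nn^{2-\varepsilon})$. This holds even if the DAG has four levels and every frequent tree has at most $n$ nodes.*

*Proof:* Name the $2k$ lists $A_1,B_1,\dots,A_k,B_k$. Fix an even $t\ge40k/\varepsilon$, and choose a prime $q=\Theta(M^{2/t})$ with $q^{t/2}\ge M$. Let $\pi$ inject $\{1,\dots,M\}$ into the polynomials of degree less than $t/2$, and choose $r_1,\dots,r_k$ as before.

The items are the triples $(i,\alpha,\beta)$ with $1\le\alpha,\beta\le M$. Such an item has the vector $A_i[\alpha]\wedge B_i[\beta]$ and the curve
$$C\big(i,\ \pi(\alpha)+x^{t/2}\pi(\beta)+r_i\big).$$
These curves are distinct, so Lemma 3 applies. There are $R=O(q^2d)$ records.

Fix a record and a color $i$. Let $F_\alpha$ be the set of $\beta$ such that $(i,\alpha,\beta)$ is in the record. For a point record, $F_\alpha$ depends only on the value of $\pi(\alpha)$ at the abscissa of the point. For a test record, it depends only on one bit of $A_i[\alpha]$. Hence there are at most $q$ different sets $F_\alpha$.

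We represent the record by a root labeled $\mathtt{rec}$, with a child labeled $a_{i,\alpha}$ for every $i$ and $\alpha$. This child has a single child labeled $\mathtt{link}$, whose children are leaves labeled $b_{i,\beta}$ for $\beta\in F_\alpha$. Indices $\alpha$ with the same value or bit share their $\mathtt{link}$ node.

Every label other than $\mathtt{rec}$ is carried by at most $kqR$ nodes. Replace each root by $K=kqR+1$ roots with the same children, and set $\sigma=K\sigma_0$. The size of the DAG and the time to build it are $O(RKM)=O(M^{1+10/t}d^2)$.

Only trees with root label $\mathtt{rec}$ can be frequent. All roots have the same addresses of length at most three, and the addresses of length four are the items of the record. So the frequent closed trees correspond to the frequent closed itemsets. Every frequent tree has at most $1+2kM+k\le n$ nodes.

If no $k$ items are frequent together, then $N=O(M^{2k-2})$. Otherwise some output has $k$ addresses of length four. The test in the proof of Theorem 1 therefore solves $2k$-OV in time $M^{2k-\varepsilon+20k/t}\,\mathrm{poly}(d)\le M^{2k-\varepsilon/2}\,\mathrm{poly}(d)$. □

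## 4 Near-Linear Time Algorithm for Closed Trees

In this section, the database is again a forest. We first find the frequent extents, and then recover their trees. Put $\ell=\lfloor\log_2n\rfloor+1$, and rename the labels so that each has a code of exactly $\ell$ bits.

### 4.1 A Sparse Search Space

For each internal node, choose a child with a largest subtree as its *heavy* child. A pair $(x,y)$ is *light* if $y$ is in the subtree of a non-heavy child of $x$. The subtree size at least doubles from a non-heavy child to its parent, so there are at most $n\ell$ light pairs.

Let $\lambda(X,w)$ be the number of light pairs $(x,y)$ with word $w$ and $x\in X$. Then
$$\sum_w\lambda(X,w)\le n\ell.\tag{1}$$

Let $X=Occ(T)$ be an extent, whose nodes have label $c$. For a label $a$, the *lift* $aX$ is the set of nodes labeled $a$ that have a child in $X$. It is the occurrence set of the tree obtained by putting a root $a$ above $T$. For a word $u$, we define $uX$ by lifting letter by letter, last letter first. Distinct nodes with the same label have distinct parents, so
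$$|uX|=|X\cap End(uc)|.\tag{2}$$

**Definition 1 (Light expansion).** *A light expansion of a frequent extent $X$ is a set $Z=X\cap Occ(w)$ such that $Z\ne X$ and $\sigma\le|Z|\le2\lambda(X,w)$.*

A light expansion is again a frequent extent. The *search graph* has the frequent extents as vertices, and has edges from $X$ to its frequent lifts and to its light expansions. A *seed* is a frequent extent $Occ(a)$, where $a$ is a single label.

The *principal label* of an extent $Z$ is a most common label among the heavy children of its nodes, and is arbitrary if all its nodes are leaves. Any other label appears on the heavy child of at most half of the nodes of $Z$.

**Lemma 4.** *Let $Z$ be a frequent extent with principal label $e$, and let $S$ be the $e$-branch of $Lgg(Z)$. Then one of the following holds.*

1. *$Z$ is a seed and $S$ is empty.*
2. *$Z$ is a lift of a frequent extent $Y$ with $Lgg(Y)=S$.*
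3. *$Z$ is a light expansion of a frequent extent $X$ such that $Lgg(X)$ has $e$-branch $S$.*

*Proof:* Let $T=Lgg(Z)$, and let $a$ be its root label. Let $T_0$ consist of the root and the $e$-branch of $T$.

Suppose first that $Z=Occ(T_0)$. If $S$ is empty, case 1 holds. Otherwise $Z=aY$ for $Y=Occ(S)$. The set $Y$ contains the $e$-children of the nodes of $Z$, and the $Lgg$ of these children is $S$. Hence $Y$ is frequent and $S\preceq Lgg(Y)\preceq S$, which is case 2.

Now suppose that $Z\ne Occ(T_0)$. Add the remaining addresses of $T$ to $T_0$ one at a time, shorter ones first. Let $w$ be the last address that changes the occurrence set, and let $X$ be the occurrence set just before $w$ is added. Then $Z=X\cap Occ(w)\neq X$.

The second letter $c$ of $w$ differs from $e$. Every $z\in Z$ starts a pair with word $w$, and this pair is light unless the heavy child of $z$ has label $c$. Thus $\lambda(X,w)\ge|Z|/2$. Finally, $Z\subseteq X\subseteq Occ(T_0)$ gives $T_0\preceq Lgg(X)\preceq T$, so case 3 holds. □

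Let $\Phi(X)$ be the sum of the depths of the nodes of $X$. It strictly decreases along every edge, so the search graph is acyclic. By Lemma 4, every frequent extent is reachable from a seed.

### 4.2 Computing Light Expansions

By (1), the light expansions of $X$ have total size $O(n\log n)$. We must find each of them without scanning $X$. We shall inherit a part of $X\cap Occ(w)$ from the lifts of $X$, and show that the rest lies in a window of $O(\sigma)$ nodes.

Let $path(y)$ be the word from the root of the data tree to $y$. Order the nodes lexicographically by the reversal of $path(y)$, breaking ties by the index of the data tree. Every $End(w)$ is an interval of this order, and the bijection from $End(w)$ to $Occ(w)$ preserves the order.

Let $lcs(y,z)$ be the longest common suffix of $path(y)$ and $path(z)$. Call a nonempty word *special* if it equals $lcs(y,z)$ for some nodes $y,z$, possibly equal.

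**Lemma 5.** *There are at most $2n$ special words, and their nonempty prefixes are special.*

*Proof:* For $y\ne z$, the word $lcs(y,z)$ equals the $lcs$ of two consecutive nodes in the interval from $y$ to $z$. This gives the count. If $lcs(y,z)$ has length at least two, then deleting its last letter gives the $lcs$ of the parents of $y$ and $z$. □

Fix a balanced binary search tree $\mathcal B$ on the ordered nodes, with $\ell$ levels. A pair $(x,y)$ is *marked* if its word is $lcs(y,z)$, where $z$ is $y$ or an ancestor of $y$ in $\mathcal B$. Each $y$ is the second component of at most $\ell$ marked pairs.

For a word $w$ that occurs in $\mathcal D$, let $z_w$ be the node of $End(w)$ closest to the root of $\mathcal B$. Since $End(w)$ is an interval, $z_w$ is an ancestor in $\mathcal B$ of all its other nodes. Let $x_w\in Occ(w)$ be the node that corresponds to $z_w$.

**Definition 2 (Table).** *Let $X$ be a frequent extent with label $c$, and let $w$ begin with $c$. The list $E_X[w]$ is the concatenation of*

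1. *the nodes $y$ of the marked pairs $(x,y)$ with word $w$ and $x\in X$, and*
2. *the lists $E_{aX}[aw]$ for all frequent lifts $aX$.*

The recursion ends because lifts decrease $\Phi$. Unfolding it, $E_X[w]$ has one entry $y$ for each marked pair $(x',y)$ with word $uw$, where $u$ is possibly empty, $x'\in uX$ and $|uX|\ge\sigma$. Hence every entry is the end of a pair with word $w$ that starts in $X$, and no node appears more than $\ell$ times.

The *window* of $w$ in $X$ consists of the last $\sigma$ nodes of $X$ at or before $x_w$ and the first $\sigma$ nodes of $X$ after $x_w$, as far as they exist.

**Lemma 6.** *Let $(x,y)$ be a pair with word $w$ and $x\in X$. Then $y$ is in $E_X[w]$, or $x$ is in the window of $w$ in $X$.*

*Proof:* Write $lcs(y,z_w)=uw$. The pair $(x',y)$ with word $uw$ is marked, and $x'\in uX$. If $|uX|\ge\sigma$, then $y$ is in $E_X[w]$.

Otherwise, consider the interval $End(uc)$, where $c$ is the first letter of $w$. It contains both $x$ and $x_w$. By (2), it contains fewer than $\sigma$ nodes of $X$. Hence $x$ is in the window. □

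**Preprocessing.** We sort the nodes by prefix doubling, and find the $lcs$ lengths of consecutive nodes from the doubling ranks. We prepare constant-time queries for range minima and level ancestors [4].

Given a pair with word $w$, binary search now finds the interval $End(w)$ in $O(\log n)$ time. This interval and the length of $w$ serve as a name for $w$. A descent in $\mathcal B$ finds $z_w$, and hence $x_w$. Since the bijection preserves the order, we can also test whether a node is in $Occ(w)$ by binary search on $End(w)$.

We list the light pairs and the marked pairs, and group them by name. We build one trie of the special words, and another of the single labels and the words of light pairs. Both sets are closed under nonempty prefixes. In either trie, the parent of the word of $(x,y)$ is found by naming the pair formed by $x$ and the parent of $y$. The second trie has $O(n\log n)$ nodes. All this takes $O(n\log^2n)$ time.

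A table can have far more than $n\log n$ nonempty lists. The next lemma shows that nearly all of it can be shared with earlier tables.

**Lemma 7.** *Given the tables of the frequent lifts of $X$, a representation of $E_X$ can be built in $O(n\log n)$ time and additional space.*

*Proof:* We represent a nonempty list by a binary tree of concatenations that records its length. Two lists are concatenated in constant time, and a list is read in time linear in its length.

A table is a binary trie on the codes of words, with $E_X[w]$ attached to the code of $w$. Tries and lists are never modified, so they can share nodes. Let $B$ be the set of nonempty prefixes of codes of words occurring in $\mathcal D$. The construction below keeps the string of every non-root trie node in $B$.

Let $c$ be the label of the nodes of $X$. Build the binary trie of the special words that begin with $c$, and attach the marked pairs that start in $X$. By Lemma 5, this takes $O(n\ell)$ time. For every frequent lift $aX$, take the part of $E_{aX}$ below the code of $ac$, and place it below a new path spelling the code of $c$. This takes $O(\ell)$ time per lift.

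Now merge these tries one after another. If one of two tries is empty, the merge returns a pointer to the other. Otherwise it creates a root, concatenates the two root lists, and merges the children recursively. A string that belongs to $\mu\ge1$ of the tries causes $\mu-1$ nodes to be created.

For $s\in B$, let $ext(s)$ be the number of labels $a$ with $code(a)s\in B$. The string $s$ belongs to at most $ext(s)$ of the tries taken from lifts. So the total cost is $O(n\ell)$ once we show that
$$\sum_{s\in B}\max\{ext(s)-1,\,0\}\le n\ell.\tag{3}$$

Make $B$ a forest by taking $s$ as the parent of $code(a)s$. The left side of (3) is at most the number of leaves. Every $s\in B$ is obtained from the word of some pair $(x,y)$ by keeping between $1$ and $\ell$ bits of its last label. If $x$ has a parent in $\mathcal D$, then $s$ is not a leaf. So a leaf is determined by $y$ and the number of bits kept, and there are at most $n\ell$ leaves. □

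**Lemma 8.** *Given $E_X$, all light expansions of $X$ can be listed as sorted sets, possibly with repetitions, in $O(n\log^2n)$ time. The listed sets have total size at most $2n\ell$.*

*Proof:* Scan the light pairs to compute all nonzero values $\lambda(X,w)$. Traverse the trie of their words together with $E_X$, at $O(\ell)$ steps per node, to locate their lists. This takes $O(n\log^2 n)$ time.

A word $w$ can give a light expansion only if $\lambda=\lambda(X,w)\ge\sigma/2$. Consider such a word. If $E_X[w]$ has more than $2\lambda\ell$ entries, then $|X\cap Occ(w)|>2\lambda$, and we discard $w$.

Otherwise, read the list, remove duplicates with an array of flags, and replace each node by its ancestor $|w|-1$ levels up. Then test the at most $2\sigma\le4\lambda$ nodes of the window for membership in $Occ(w)$. By Lemma 6, we obtain exactly $X\cap Occ(w)$. We check Definition 1, and sort the set if it passes.

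The word $w$ costs $O(\lambda\log n)$ time. Both bounds now follow from (1). □

### 4.3 Algorithm

Fig. 1 shows the algorithm LIGHTATT. Its dictionary is a trie of sorted node lists, with a balanced search tree for the children of each trie node. Finding or inserting $Z$ takes $O(|Z|\log n)$ time, whatever the value of $N$.

```
Algorithm LIGHTATT(D, σ)
1  Preprocess D, and enter all seeds in the dictionary.
2  While the dictionary has an unvisited extent X do: Visit(X).
3  For each extent Z in the dictionary, in decreasing order of Φ, do:
4      Build Lgg(Z) and output it.

Proc. Visit(X)
5  Declare X visited.
6  For each frequent lift aX do:
7      Enter aX, and record the edge X → aX.
8      If aX is unvisited then Visit(aX).
9  Build the table of X.                          // Lemma 7
10 For each light expansion Z of X do:            // Lemma 8
11     Enter Z, and record the edge X → Z.
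```

**Fig. 1.** A closed tree miner based on lifts and light expansions.

**Theorem 3.** *For every database of attribute trees with $n$ nodes and every $\sigma\ge1$, the deterministic algorithm LIGHTATT lists the $N$ frequent closed trees without duplicates in $O((N+1)n\log^2n)$ time and $O((N+1)n\log n)$ words of memory.*

*Proof:* Every frequent extent is reachable from a seed, so each is visited exactly once. At line 9 the tables of the frequent lifts are complete, because the other unfinished calls have a larger value of $\Phi$ than $X$, and the lifts have a smaller one.

The lifts of $X$ have total size at most $|X|$. By Lemmas 7 and 8, a visit takes $O(n\log^2n)$ time including dictionary operations, apart from recursive calls. It adds $O(n\log n)$ edges and words of memory. The values of $\Phi$ are at most $n^2$, so radix sort gives the order of line 3.

It remains to implement line 4. Let $e$ be the principal label of $Z$. By scanning the children of the nodes of $Z$, find the labels $c\ne e$ such that every node of $Z$ has a $c$-child.

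For such a label, let $m_c$ be the smallest size of a subtree rooted at one of these children. Traversing the smallest subtree and following it in the others gives the $c$-branch of $Lgg(Z)$ in $O(|Z|m_c\log n)$ time. At least half of these children are non-heavy. So $|Z|m_c$ is at most twice the number of light pairs that start in $Z$ and have second letter $c$. Summing over $c$, all branches other than the $e$-branch take $O(n\log^2n)$ time.

Let $S$ be the $e$-branch. We obtain it from the predecessors of $Z$ in the search graph, whose trees have already been built and stored with their branch sizes.

- A lift edge $Y\to Z$, where the nodes of $Y$ have label $e$, offers the tree $Lgg(Y)$.
- An expansion edge $X\to Z$ offers the $e$-branch of $Lgg(X)$.

Every offer $S'$ satisfies $S'\preceq S$. In the first case this holds because $Y$ contains the $e$-children of the nodes of $Z$, and in the second because $Z\subseteq X$. If $S$ is nonempty, then some offer equals $S$ by Lemma 4. Thus $S$ is the largest offer, or is empty if there is none.

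Finding the size of an offer takes $O(\log n)$ time, and copying the largest takes $O(n)$ time. The search graph has $O(Nn\log n)$ edges, so the stated bounds follow. □

## 5 Conclusion

We showed that frequent closed attribute trees can be mined in $O(n\log^2n)$ amortized time per tree. Under the moderate-dimension $k$-OV hypotheses, the exponent of $n$ cannot be lowered even for trees of constant size, and it rises to at least two for attribute DAGs.

Two questions remain. We do not know whether near-linear time per tree is compatible with polynomial memory. Also, the databases of Theorem 1 have large branching, so a sublinear bound is not excluded when both the branching and the patterns are small.
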